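# Doubly Robust Nyström Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Nyström kernel ridge regression when training and test inputs have different distributions. Della Vecchia et al. (2025) proved an excess risk bound for this method, assuming that the importance weights are known exactly and that all their moments are controlled. We construct a Nyström estimator that starts from an arbitrary guess of the weights and corrects it using a small unlabeled test sample. It satisfies their bound if *either* the guess is right *or* the model is well specified. When both fail, the additional error is a product of the two errors. One moment of the weights suffices. The number of centers is proportional to the effective dimension of the test distribution, with no capacity assumption on the training distribution. For unknown weights, we prove that the sample size and the number of centers are optimal up to constants, and the number of kernel evaluations up to logarithms. Without unlabeled test inputs, polynomially more evaluations can be necessary.

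## 1 Introduction

Under covariate shift, the law of the output given the input is the same at training and test time, but the law of the input changes. The usual remedy is to multiply each training loss by the density ratio $w$ of the two input laws, called the importance weight (Shimodaira, 2000).

For kernel ridge regression (KRR), the role of these weights depends on the model. If the regression function lies in the reproducing kernel Hilbert space (RKHS) and $w$ is bounded, unweighted KRR is minimax optimal (Ma et al., 2023), and it can be tuned with unlabeled test inputs (Wang, 2023). If the model is misspecified, the weights determine which approximation of the regression function is learned (Gogolashvili et al., 2023). Known unbounded weights can be clipped (Ma et al., 2023; Fan et al., 2025; Liu and Guo, 2025). Unknown weights can be estimated (Huang et al., 2006; Liu et al., 2026), chosen to match second moments (Cortes and Mohri, 2014), or combined with an unweighted fit in a doubly robust way (Reddi et al., 2015).

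The Nyström method makes KRR scalable by restricting it to the span of a few kernel centers (Rudi et al., 2015). Under covariate shift it was analyzed by Myleiko and Solodky (2024), Della Vecchia et al. (2025) and Myleiko et al. (2026). Our starting point is Theorem 1 of Della Vecchia et al. It shows that $O(\mathcal N(\lambda)\log n)$ centers preserve the rate of importance-weighted KRR, where $\mathcal N(\lambda)$ is the effective dimension of the *test* distribution. That theorem needs the exact weights. For other weights, their Section 6 imposes the source and capacity conditions on the reweighted training distribution, pays a multiplicative mismatch factor, and leaves the effect of misspecification uncontrolled.

The obstacle is partly computational. The training distribution may have a much larger effective dimension than the test distribution, and the weights tell the algorithm which training points it can ignore.

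**Contribution.** We remove the need for exact weights while keeping the computational cost, up to logarithms.

- Theorem 1 holds for every guess of the weights. It recovers the bound of Della Vecchia et al. when the guess is exact, and gives the same bound for every guess when the model is well specified. In general it adds one product term.
- A single moment condition replaces their family of moment conditions, and the predictor has $O(\mathcal N(\lambda))$ centers when a tight bound on $\mathcal N(\lambda)$ is supplied.
- Theorem 2 shows that the guarantees are essentially optimal for unknown weights, and that the test inputs are needed to achieve them.

We never estimate $w$. We raise the guessed weights until the weighted training covariance dominates the test covariance, adding centers as the weights grow. The true weights appear only in the analysis, where they bound the total growth.

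**Organization.** Sections 2 and 3 fix the notation and the setting. Section 4 describes the estimator, Section 5 states its guarantees, and Section 6 gives the lower bounds. Proofs are in Appendices A–C, and the results we quote are stated in Appendix D.

## 2 Background

Let $\mathcal H$ be an RKHS on $\mathcal X$ with kernel $K$ and norm $\|\cdot\|$, and let $K_x=K(x,\cdot)$. For a positive operator $A$ on $\mathcal H$, write $A_\lambda=A+\lambda I$ and $\|f\|_A^2=\langle f,Af\rangle$. Given inputs $x_1,\dots,x_n$ and weights $v\in[0,\infty)^n$, set
$$\widehat\Sigma_v=\frac1n\sum_{i=1}^n v_i\,K_{x_i}\otimes K_{x_i}.$$
The letter $C$ denotes a universal constant that may change between occurrences, and $\tilde O$ hides logarithmic factors.

## 3 Covariate Shift Setting

The distributions $\rho^{tr}$ and $\rho^{te}$ on $\mathcal X\times\mathbb R$ have the same conditional law, with mean $g^*(x)$. We observe $n$ independent pairs $(x_i,y_i)\sim\rho^{tr}$ and, independently, $n'$ independent unlabeled inputs $x'_j\sim\rho^{te}_X$. The test risk is $\mathcal R(f)=\mathbb E_{te}(y-f(x))^2$, and the test covariance is $\Sigma=\mathbb E_{te}[K_x\otimes K_x]$.

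**Assumption 1.** $\mathcal H$ is separable, $K$ is measurable, and $K(x,x)\le1$.

**Assumption 2.** $\mathcal R$ has a minimizer in $\mathcal H$. We denote by $f_{\mathcal H}$ the one of least norm.

The first-order condition is $\mathbb E_{te}[(g^*-f_{\mathcal H})(x)K_x]=0$. Hence the excess risk of $f\in\mathcal H$ is
$$\mathcal E(f):=\mathcal R(f)-\mathcal R(f_{\mathcal H})=\|f-f_{\mathcal H}\|_\Sigma^2.$$
We measure misspecification by $\Delta=\|g^*-f_{\mathcal H}\|_{L^\infty(\rho_X^{tr})}$, and call the model *well specified* if $\Delta=0$.

### 3.1 Importance Weighting with a Guess

We assume that $w=d\rho_X^{te}/d\rho_X^{tr}$ exists. The learner receives numbers $u_1,\dots,u_n\ge0$, meant as guesses of $w(x_1),\dots,w(x_n)$. They may be any measurable functions of the training and test inputs, but may not use the labels. Examples are the exact weights, a density ratio estimate fitted on the same inputs, and $u\equiv0$.

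## 4 Weighted ERM on Adaptive Random Subspaces

The method has positive parameters $\lambda,N,U,\omega,\Lambda$, fixed in Section 5.2. A bar denotes clipping to $[1/n,U]$. In particular, $\bar u_i$ and $\bar w_i$ are the clipped values of $u_i$ and $w(x_i)$.

**Step 1: compress the test sample.** The procedure of Appendix A selects test inputs $\tilde x_1,\dots,\tilde x_m$ and numbers $t_j>0$. With high probability, $\Gamma=\sum_jt_jK_{\tilde x_j}\otimes K_{\tilde x_j}$ satisfies
$$\tfrac14\Sigma_\lambda\preceq\Gamma_\lambda\preceq3\Sigma_\lambda.\tag{1}$$
Let $P_m$ be the orthogonal projection onto $\mathcal H_m=\operatorname{span}\{K_{\tilde x_j}\}$. Define
$$\ell_i=N+\langle K_{x_i},\Gamma_\lambda^{-1}K_{x_i}\rangle,\qquad \Psi(v)=\frac1n\sum_i\ell_i\Big(v_i+\frac{v_i^2}{2\omega}\Big).$$

We maintain weights $v$, initially zero, and a working subspace $\mathcal B$, initially $\mathcal H_m$. They are linked by the following rule.

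> *Sampling rule.* Whenever $v_i$ is raised by an amount $a$, add $K_{x_i}$ to $\mathcal B$ with probability $\min\{1,2\Lambda\ell_ia/n\}$, using a fresh coin.

**Step 2: load the guess.** If $\Psi(\bar u)\le300N\Lambda$, raise $v$ to $\bar u$. Otherwise raise every $v_i$ to $1/n$.

**Step 3: repair the weights.** Let $\check v_i$ denote the current $v_i$ rounded down to an integer power of two. While some $f\in\mathcal B$ satisfies
$$\|f\|_{\Gamma_\lambda}=1,\qquad\langle f,(\widehat\Sigma_{\check v}+\lambda I)f\rangle<\tfrac1{72},\tag{2}$$
choose such an $f$ and raise each $v_i$ to the value $v_i^+$ given by
$$\varphi(v_i^+)=\varphi(v_i)+\frac{f(x_i)^2}{\ell_i},\qquad\varphi(t)=\log t+\frac t\omega.\tag{3}$$

**Step 4: fit and project.** This is the only step that reads the labels. Return
$$\widehat f=P_mf_{\mathcal B},\qquad f_{\mathcal B}=\operatorname*{argmin}_{f\in\mathcal B}\ \frac1n\sum_iv_i(y_i-f(x_i))^2+\lambda\|f\|^2.$$

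A function satisfying (2) is large on the test distribution but small on the weighted training sample. The linear part of $\Psi$ will control the number of centers, and the quadratic part will control the variance.

The update (3) is a Bregman step (Bregman, 1967), of the type used in online covering (Buchbinder and Naor, 2009; Azar et al., 2016; Elad et al., 2016). The sampling rule is analyzed with a matrix martingale, in the spirit of Cohen, Musco and Pachocki (2016). Our contribution is to couple the two, so that testing (2) on the small space $\mathcal B$ certifies domination on all of $\mathcal H$.

**Computations.** Let $M$ be the final number of centers in $\mathcal B$. Steps 2–4 need $O(nM+M^2)$ kernel evaluations and as much memory. On the event of Theorem 1, we have $M=\tilde O(N)$, the loop runs $\tilde O(N)$ times, and each $\check v_i$ changes $O(\Lambda)$ times (Propositions 2 and 3).

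A round costs $O(M^3+nM)$ operations, counting the inversion of $\varphi$ as one operation. A change of some $\check v_i$ costs $O(M^2)$, and a new center costs $O(nM+M^2)$. The total time is $\tilde O((n+n')N^2+N^4)$, plus one polynomial-time sparsification of $\tilde O(N)$ vectors in Step 1. Skipping that sparsification multiplies the bound on $m$ by $\Lambda$.

## 5 Statistical Guarantees

### 5.1 Further Assumptions

**Assumption 3.** For some $q\in[0,1]$ and $W\ge1$, we have $\|w\|_{L^{1/q}(\rho_X^{te})}\le W$.

For $q=0$ the weights are bounded, and for $q=1$ the condition reads $\mathbb E_{tr}w^2\le W$. Della Vecchia et al. assume
$$\Big(\int w^{(p-1)/q}\,d\rho_X^{te}\Big)^q\le\tfrac12\,p!\,W_0^{p-2}\sigma^2\quad\text{for every integer }p\ge2.\tag{4}$$
Assumption 3 is the single case $p=2$, with $W=\sigma^2$. The remaining assumptions are the same as theirs.

**Assumption 4.** $|y|\le B$ almost surely.

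**Assumption 5 (source condition).** $f_{\mathcal H}=\Sigma^{r-1/2}g$ for some $r\in[1/2,1]$ and $g\in\mathcal H$ with $\|g\|\le R$.

**Assumption 6 (capacity condition).** Let $\mathcal N_x(\lambda)=\langle K_x,\Sigma_\lambda^{-1}K_x\rangle$ and $\mathcal N(\lambda)=\mathbb E_{te}\mathcal N_x(\lambda)$. For some $\gamma\in[0,1]$ and $Q\ge1$, we have $\mathcal N(\lambda)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

Assumptions 5 and 6 involve only the test distribution. Note that $\Delta\le B+R$.

### 5.2 Excess Risk Bounds

Given $\lambda\in(0,1]$ and $\delta\in(0,1/4)$, set
$$N=\min\{Q\lambda^{-\gamma},\lambda^{-1}\},\qquad V=\frac{WN^{1-q}}{\lambda^q},\qquad\eta=\Big(\frac Wn\Big)^{\frac1{1+q}},$$
$$L=\log\frac e\delta,\qquad\Lambda=\log\frac{en}\delta,\qquad U=n\eta,\qquad\omega=\frac{VL}{N\Lambda}.$$
We measure the error of the guess by
$$\operatorname{err}(u)^2=\frac1n\sum_i\Big(1+\frac{\mathcal N_{x_i}(\lambda)}N\Big)d(\bar w_i,\bar u_i),\qquad d(a,t)=a\log\frac at-a+t+\frac{(a-t)^2}{2\omega}.$$
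The algorithm does not need to know $\Delta$ or $\operatorname{err}(u)$.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Suppose that Assumptions 1–6 hold and that*
$$\lambda\ge C_0\,\eta\log\frac{eN^{1-q}}\delta,\qquad n'\ge\frac{C_0}\lambda\log\frac{eN}\delta.\tag{5}$$
*Then, for every guess $u$, with probability at least $1-4\delta$, the estimator $\widehat f$ has $m\le CN$ centers, is computed from at most $C(n+n')N\Lambda^2$ kernel evaluations, and satisfies*
$$\mathcal E(\widehat f)^{1/2}\le C(B+R)\sqrt{\frac{WN^{1-q}}{n\lambda^q}}\,\log\frac e\delta+CR\lambda^r+C\Delta\min\big\{\operatorname{err}(u),\sqrt\Lambda\big\}.\tag{6}$$

The proof is in Appendix B. Write $\gamma_q=\gamma+q(1-\gamma)$.

**Corollary 1.** *Suppose that $u_i=w(x_i)$ for all $i$, or that the model is well specified. Let $\lambda=C_1(W/n)^{1/(2r+\gamma_q)}\le1$, with $C_1$ large enough in terms of $Q$ and $\delta$, and take the least $n'$ allowed by (5). The following hold with probability at least $1-4\delta$, with constants depending on $B,R,Q,\delta$.*

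*(a) Under Assumptions 1–6,*
$$\mathcal E(\widehat f)\lesssim\Big(\frac Wn\Big)^{\frac{2r}{2r+\gamma_q}},\qquad m\lesssim\Big(\frac nW\Big)^{\frac\gamma{2r+\gamma_q}}.$$

*(b) Under (4), a suitable choice of the parameters $(q,W)$ gives, for large $n$ and with a constant depending also on $W_0$ and $\sigma$,*
$$\mathcal E(\widehat f)\lesssim\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+\gamma}}.$$

In this regime $n'\lesssim n$ and $N^2\lesssim n$. The time bound of Section 4 is therefore $\tilde O(nN^2)$, as for Nyström KRR with known weights.

**Exact weights.** If $u_i=w(x_i)$, the last term of (6) vanishes. What remains is the bound of Della Vecchia et al. up to constants, with $B+R$ in place of $B$, and it no longer requires (4) for $p>2$. A learner who knows that the weights are exact needs no test inputs (Remark 1). Under (4) with $q=1$, their Corollary 1 gives $n^{-2r/(2r+1)}$, which part (b) improves for every $\gamma<1$. They anticipated that clipping could improve this rate, and gains of this kind are known without Nyström approximation (Gogolashvili et al., 2023; Fan et al., 2025).

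**Well-specified model.** If $\Delta=0$, the risk bound holds for any guess, with no extra logarithm.

**Both wrong.** If $|u_i-w(x_i)|\le t\,w(x_i)$ for all $i$, with $t\le1/2$, the last term of (6) is at most $C\Delta t\sqrt\Lambda$ (Remark 2). For any guess it is at most $C\Delta\sqrt\Lambda$, with no factor of $W$. Amortila et al. (2024) showed that least squares can amplify misspecification by the size of the density ratio, and avoided this with a different, disagreement-based estimator.

## 6 The Cost of Unknown Weights

We use the query model of Cesa-Bianchi et al. (2015). A *kernel method with budget $(n,m,T)$* sees $n$ training labels and accesses the inputs only through at most $T$ kernel evaluations between sample points. It may be adaptive and randomized. It returns a linear combination of at most $m$ functions $K_x$ centered at sample points. It receives no weights.

The method of Section 4 with $u\equiv0$ is of this type, if it returns zero whenever it would exceed the bounds that hold on the event of Theorem 1.

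Let $\mathcal P$ be the class of well-specified problems satisfying Assumptions 1–6 with given parameters, where $W\ge4$ and $B,R,\gamma>0$. Put
$$n_\varepsilon=W\varepsilon^{-1-\gamma_q/(2r)},\qquad m_\varepsilon=\varepsilon^{-\gamma/(2r)}.$$
By Theorem 1 and Corollary 1, excess risk $\varepsilon$ is achieved on $\mathcal P$ with $O(n_\varepsilon)$ labels, $O(m_\varepsilon)$ centers and $O(n_\varepsilon m_\varepsilon\log^2n_\varepsilon)$ evaluations.

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $B,R,r,\gamma$, such that the following holds for $\varepsilon\le\varepsilon_0$. Suppose a kernel method with budget $(n,m,T)$ has excess risk at most $\varepsilon$, with probability greater than $3/4$, on every problem in $\mathcal P$.*

*(a) However many unlabeled test inputs it receives,*
$$n\ge c\,n_\varepsilon,\qquad m\ge c\,m_\varepsilon,\qquad T\ge c\,n_\varepsilon m_\varepsilon.$$

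*(b) If it receives no test inputs, then*
$$T\ge c\,n_\varepsilon\cdot W\varepsilon^{-(1+q(1-\gamma))/(2r)}.$$

The proof is in Appendix C. Lower bounds on $n$ go back to Caponnetto and De Vito (2007) without shift, and to Ma et al. (2023) for bounded weights. The point here is the effect of the shift on $T$. Block kernels with clusters of two sizes were used by Cesa-Bianchi et al. (2015) and Fernández et al. (2019) to prove query lower bounds for empirical optimization, and our construction builds on that idea.

**Example 1.** Take $r=1/2$, $\gamma=1/4$, $q=0$ and $W=4$. Without knowing the weights, our estimator attains the optimal rate $n^{-4/5}$ with $O(n^{1/5})$ centers and $\tilde O(n^{6/5})$ evaluations. Every kernel method that uses only the training sample needs $\Omega(n^{9/5})$ evaluations for this accuracy. This includes unweighted Nyström KRR with any rule for choosing centers from the training data.

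A product term as in (6) is also unavoidable for kernel methods. Let $K\equiv1$ on $\mathcal X=\{-1,1\}$, with uniform training inputs, $g^*(x)=ax$ and $u\equiv1$. The two ratios $w(x)=1\pm tx$ give the method identically distributed observations, while $f_{\mathcal H}\equiv\pm at$. For one of them, $\mathcal E^{1/2}\ge at\asymp\Delta t$ with probability at least $1/2$.

## 7 Conclusions and Future Work

Nyström regression can be run at a cost governed by the test distribution even when the importance weights are wrong or missing. Errors in the weights affect the risk bound only through misspecification.

Three questions remain. The upper and lower bounds on kernel evaluations differ by a factor $\log^2n$. The tuning depends on $(r,\gamma,Q,q,W)$, and we have not studied adaptation to these parameters. Finally, Theorem 2 is a worst-case statement over kernels, so particular kernels may allow faster methods.

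## Appendix A. Approximate leverage scores

Step 1 is standard. It uses leverage score sampling along a decreasing sequence of regularization parameters (Rudi et al., 2018; see also Musco and Musco, 2017), followed by one sparsification. Facts F1–F5 are stated in Appendix D. Condition (5) gives $1/n\le\eta\le\lambda$, so $1\le N\le1/\lambda\le n$.

**Proposition 1.** *Let $F=\sum_{i=1}^s\phi_i\otimes\phi_i$ satisfy*
$$\tfrac12\Sigma_\lambda\preceq F_\lambda\preceq\tfrac32\Sigma_\lambda,\qquad\operatorname{Tr}(\Sigma_\lambda^{-1}F)\le12N.\tag{7}$$
*With probability at least $1-\delta$, the procedure below reads at most $CsN\Lambda^2$ inner products. It returns a positive combination $\Gamma$ of at most $CN$ operators $\phi_i\otimes\phi_i$ that satisfies (1).*

In Step 1 we take $\phi_j=K_{x'_j}/\sqrt{n'}$.

*Proof.* By (7), $\|F\|\le2$ and $\operatorname{Tr}(F_\lambda^{-1}F)\le24N$. Discard any zero vectors. Let $\lambda_k=2^k\lambda$, and let $k_0$ be the first index with $\lambda_{k_0}\ge8$. We construct $F^{(k)}$, for $k=k_0,\dots,0$, such that
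$$\tfrac34F_{\lambda_k}\preceq F^{(k)}+\lambda_kI\preceq\tfrac54F_{\lambda_k}.\tag{8}$$
The choice $F^{(k_0)}=0$ satisfies (8).

Given $F^{(k)}$, compute $\hat l_i=\langle\phi_i,(F^{(k)}+\lambda_kI)^{-1}\phi_i\rangle$. This needs only $\|\phi_i\|^2$ and the inner products with the vectors occurring in $F^{(k)}$. Draw independent Bernoulli variables $\chi_i$ with means $p_i=\min\{1,C'\Lambda\hat l_i\}$, and set $F^{(k-1)}=\sum_i(\chi_i/p_i)\,\phi_i\otimes\phi_i$.

Let $\psi_i=F_{\lambda_{k-1}}^{-1/2}\phi_i$. By (8), $\frac25\|\psi_i\|^2\le\hat l_i\le\frac43\|\psi_i\|^2$. The operators $Z_i=(\chi_i/p_i-1)\psi_i\otimes\psi_i$ vanish when $p_i=1$. Otherwise they satisfy $\|Z_i\|\le b$ and $\mathbb EZ_i^2\preceq b\,\psi_i\otimes\psi_i$, with $b=5/(2C'\Lambda)$.

Fact F2 with $D=24N$ gives (8) for $k-1$, and F1 shows that at most $CN\Lambda$ vectors are kept. For a large universal $C'$, these conclusions hold at all $k_0\le C\Lambda$ levels with probability at least $1-\delta/2$. This proves the bound on inner products.

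The quantity $\operatorname{Tr}(F_\lambda^{-1}F^{(0)})$ is a sum of conditionally independent terms in $[0,1]$ with total mean at most $24N$. The random terms are at most $b$. By F1, the sum is at most $CN$ with probability at least $1-\delta/2$.

Apply F5 to the kept vectors $(F^{(0)}+\lambda I)^{-1/2}\phi_i/\sqrt{p_i}$. It yields $\Gamma$, with at most $CN$ terms, such that $\Gamma_\lambda$ lies between $\frac34$ and $\frac54$ times $F^{(0)}+\lambda I$. Since $\frac12(\frac34)^2\ge\frac14$ and $\frac32(\frac54)^2\le3$, (1) follows. ∎

## Appendix B. Main proofs

Throughout, the hypotheses of Theorem 1 hold. Write
$$\psi_x=\Sigma_\lambda^{-1/2}K_x,\qquad\ell^*(x)=N+\|\psi_x\|^2,\qquad g^\perp=g^*-f_{\mathcal H}.$$

**Lemma 1 (the true weights).** *With probability at least $1-\delta$ over the inputs:*

1. $\frac12\Sigma_\lambda\preceq\widehat\Sigma_{\bar w}+\lambda I\preceq\frac32\Sigma_\lambda$;
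2. $\frac1n\sum_i\ell^*(x_i)\bar w_i\le12N$ *and* $\frac1n\sum_i\ell^*(x_i)\bar w_i^2\le12VL$;
3. $\big\|\frac1n\sum_i\bar w_ig^\perp(x_i)\psi_{x_i}\big\|\le C\Delta L\sqrt{V/n}$;
4. *the empirical covariance of the test inputs satisfies (7).*

*Proof.* Since $\eta^{1+q}=W/n$ and $\eta\le\lambda$,
$$\eta^2/\lambda\le V/n\le\eta N^{1-q}.\tag{9}$$
For $q>0$, Markov's inequality gives
$$\mathbb E_{tr}(w-U)_+\le\rho_X^{te}(w>U)\le(W/U)^{1/q}=\eta.$$
For $q=0$ the left side is zero, because $U=W$. Hence $\mathbb E_{tr}|w-\bar w|\le\eta+1/n\le2\eta$.

We have $\|\psi_x\|^2\le1/\lambda$, $\ell^*\le2/\lambda$ and $\mathbb E_{te}\ell^*\le2N$. Hölder's inequality gives $\mathbb E_{te}[w\ell^*]\le W(2/\lambda)^q(2N)^{1-q}=2V$. Using $\bar w\le\max\{w,1/n\}$, we obtain
$$\mathbb E_{tr}[\bar w\ell^*]\le4N,\qquad\mathbb E_{tr}[\bar w^2\ell^*]\le4V,\qquad\mathbb E_{tr}[\bar w\,\psi_x\otimes\psi_x]\preceq I.\tag{10}$$
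We allow failure probability $\delta/6$ for each of the six events below.

(1) Let $Z_i$ be the centered version of $\bar w_i\psi_{x_i}\otimes\psi_{x_i}/n$, and let $b=\eta/\lambda$. Then $\|Z_i\|\le b$. By (9) and (10), $\sum_i\mathbb EZ_i^2\preceq bI$, and its trace is at most $4V/(n\lambda)\le4bN^{1-q}$. So F2 and (5) give $\|\sum_iZ_i\|\le1/4$. Clipping changes the mean by at most $2\eta/\lambda\le1/4$ in operator norm.

(2) The summands, including the factor $1/n$, are at most $2\eta/\lambda\le2/L$ and $2n\eta^2/\lambda\le2V$, respectively. Apply F1 and (10), using $\log(6/\delta)\le2L$.

(3) Since $\mathbb E_{tr}[wg^\perp\psi_x]=0$, the mean of the sum has norm at most $2\Delta\eta/\sqrt\lambda$. Each summand has norm at most $\Delta\eta/\sqrt\lambda$, and the second moments add up to at most $4\Delta^2V/n$. Apply F3 and (9).

(4) Apply F2 to the centered operators $\psi_{x'_j}\otimes\psi_{x'_j}/n'$, with $b=1/(n'\lambda)$ and $D=N$. Apply F1 to $\|\psi_{x'_j}\|^2/n'$. ∎

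From now on, condition on inputs satisfying Lemma 1 and on a successful run of Step 1. By (1), $\ell^*(x_i)/3\le\ell_i\le4\ell^*(x_i)$. Consequently,
$$\widehat\Sigma_{\bar w}+\lambda I\succeq\tfrac16\Gamma_\lambda,\qquad\frac1n\sum_i\ell_i\bar w_i\le48N,\qquad\Psi(\bar w)\le72N\Lambda.\tag{11}$$
Define the nonnegative potential
$$\mathsf D(v)=\frac1n\sum_i\ell_i\,d(\bar w_i,v_i).$$

**Proposition 2 (weight repair).** *For every outcome of the coins, Step 3 ends after at most $CN\Lambda$ rounds. The final weights satisfy*
$$\mathsf D(v)\le CN\min\{\operatorname{err}(u)^2,\Lambda\},\qquad\Psi(v)\le CN\Lambda.$$
*In particular $1/n\le v_i\le Cn\Lambda$.*

*Proof.* For $a,t>0$ we have $a\log(2a/t)-a+t/2\ge0$ and $t^2\le2(a-t)^2+2a^2$. These imply
$$\Psi(v)\le2\mathsf D(v)+2\Psi(\bar w).\tag{12}$$

*Initial potential.* Let $v^0$ be the weights after Step 2. Then $\Psi(v^0)\le300N\Lambda$. In the second branch of Step 2, this follows from $v^0\le\bar w$ and (11). Since $\bar w_i/v_i^0\le n^2$,
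$$\mathsf D(v^0)\le\frac{2\log n}n\sum_i\ell_i\bar w_i+\Psi(\bar w)+\Psi(v^0)\le CN\Lambda.$$
In the first branch, $v^0=\bar u$. In the second, (11) and (12) give $\mathsf D(\bar u)\ge N\Lambda$. In both cases,
$$\mathsf D(v^0)\le C\min\{\mathsf D(\bar u),N\Lambda\},\qquad\text{and}\qquad\mathsf D(\bar u)\le4N\operatorname{err}(u)^2.$$

*One round.* Let $f$ satisfy (2). Cauchy–Schwarz gives $f(x_i)^2\le\ell_i$, so (3) yields $v_i\le v_i^+\le ev_i\le6\check v_i$. Since $\partial_td(a,t)=(t-a)\varphi'(t)$ and $\varphi'>0$,
$$d(\bar w_i,v_i^+)-d(\bar w_i,v_i)\le(v_i^+-\bar w_i)\big(\varphi(v_i^+)-\varphi(v_i)\big)=(v_i^+-\bar w_i)\frac{f(x_i)^2}{\ell_i}.$$
Summing, and using (2) and (11),
$$\mathsf D(v^+)-\mathsf D(v)\le\langle f,(\widehat\Sigma_{v^+}+\lambda I)f\rangle-\langle f,(\widehat\Sigma_{\bar w}+\lambda I)f\rangle\le\frac6{72}-\frac16=-\frac1{12}.$$
There are therefore at most $12\,\mathsf D(v^0)$ rounds, and $\mathsf D(v)\le\mathsf D(v^0)$ at the end. The bound on $\Psi$ follows from (12), and the upper bound on $v_i$ from $\ell_i\ge N$. ∎

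**Proposition 3 (Nyström approximation with adaptive weights).** *Let $v$ and $\mathcal B$ be the final weights and subspace, and let $A=\widehat\Sigma_v+\lambda I$. With probability at least $1-\delta$ over the coins, $\mathcal B$ has at most $CN\Lambda^2$ centers, and*
$$\|h\|_A^2\le2\lambda\|h\|^2\ \text{ for all }h\perp\mathcal B,\qquad\Gamma_\lambda\preceq433A\ \text{ on }\mathcal H.\tag{13}$$

*Proof.* List the coin tosses in order. Toss $k$ concerns an index $i_k$, has a probability $p_k$ determined by the past, and has outcome $\chi_k$. By Proposition 2 the number of tosses is bounded, so we may pad the list to a fixed length with tosses of probability zero.

We have $\sum_kp_k\le2\Lambda\Psi(v)\le CN\Lambda^2$. By F1, $\sum_k\chi_k\le CN\Lambda^2$ except with probability $\delta/e$.

Put $z_i=(I-P_m)K_{x_i}/\sqrt{\lambda\ell_i}$. Since $\Gamma_\lambda$ commutes with $P_m$ and equals $\lambda I$ on $\mathcal H_m^\perp$, we have $\|z_i\|\le1$. Work on the span of the $z_i$, whose dimension is at most $n$, and let $Z_k=z_{i_k}\otimes z_{i_k}$. The inequality $1-e^{-t}\ge t/2$ on $[0,1]$ gives
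$$\log\mathbb E\big[e^{-\chi_kZ_k}\mid\text{past}\big]=\log\big(I-p_k(I-e^{-Z_k})\big)\preceq-\tfrac12p_kZ_k.$$
By F4, $\operatorname{Tr}\exp\sum_{j\le k}(p_j/2-\chi_j)Z_j$ is a supermartingale with initial value at most $n$. By Markov's inequality, except with probability $ne^{-\Lambda}=\delta/e$,
$$\sum_k(p_k/2-\chi_k)Z_k\preceq\Lambda I.\tag{14}$$

Let $h\perp\mathcal B$. As $\mathcal H_m\subseteq\mathcal B$, we have $\langle h,z_i\rangle=h(x_i)/\sqrt{\lambda\ell_i}$, which vanishes if $x_i$ was ever selected. If $x_i$ was never selected, none of its probabilities was capped at one, so they add up to $2\Lambda\ell_iv_i/n$. Evaluating (14) at $h$ therefore gives
$$\frac\Lambda\lambda\langle h,\widehat\Sigma_vh\rangle\le\Lambda\|h\|^2.$$
This is the first part of (13).

Write any $f\in\mathcal H$ as $g+h$, with $g\in\mathcal B$ and $h\perp\mathcal B$. The loop has stopped, so $\|g\|_{\Gamma_\lambda}^2\le72\|g\|_A^2$. Also
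$$\|g\|_A\le\|f\|_A+\sqrt{2\lambda}\,\|f\|\le(1+\sqrt2)\|f\|_A.$$
Since $\Gamma h=0$, we conclude that $\|f\|_{\Gamma_\lambda}^2=\|g\|_{\Gamma_\lambda}^2+\lambda\|h\|^2\le433\|f\|_A^2$. ∎

**Proof of Theorem 1.** The events of Lemma 1 and Propositions 1 and 3 hold together with probability at least $1-3\delta$. They give the bounds on centers and evaluations. By (1) and (13), they also give $\Sigma_\lambda\preceq CA$.

*Approximation.* Since $t^{r-1/2}(t+\lambda)^{-1/2}\le\lambda^{r-1}$ for $t\ge0$, the source condition and (1) give
$$\lambda\|\Sigma_\lambda^{-1/2}f_{\mathcal H}\|\le R\lambda^r,\qquad\sqrt\lambda\,\|(I-P_m)f_{\mathcal H}\|=\lambda\|(I-P_m)\Gamma_\lambda^{-1/2}f_{\mathcal H}\|\le2R\lambda^r.\tag{15}$$

*Decomposition.* Let $\xi=\frac1n\sum_iv_i(y_i-f_{\mathcal H}(x_i))K_{x_i}$. The minimizer of the objective of Step 4 over all of $\mathcal H$ is $f^\circ=f_{\mathcal H}+A^{-1}(\xi-\lambda f_{\mathcal H})$, and $f_{\mathcal B}$ is its $A$-orthogonal projection onto $\mathcal B$. Let $P$ be the $\mathcal H$-orthogonal projection onto $\mathcal B$. By (13), (15) and $\mathcal H_m\subseteq\mathcal B$,
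$$\|f_{\mathcal B}-f_{\mathcal H}\|_A\le\|f^\circ-f_{\mathcal H}\|_A+\|(I-P)f_{\mathcal H}\|_A\le\|A^{-1/2}\xi\|+CR\lambda^r.$$
The projection $P_m$ is a contraction for $\|\cdot\|_{\Gamma_\lambda}$. Hence
$$\mathcal E(\widehat f)^{1/2}\le2\|f_{\mathcal B}-f_{\mathcal H}\|_{\Gamma_\lambda}+2\sqrt\lambda\,\|(I-P_m)f_{\mathcal H}\|\le C\|A^{-1/2}\xi\|+CR\lambda^r.\tag{16}$$
Split $\xi=\xi_1+\xi_2+\xi_3$, where
$$\xi_1=\frac1n\sum_iv_i(y_i-g^*(x_i))K_{x_i},\quad\xi_2=\frac1n\sum_i\bar w_ig^\perp(x_i)K_{x_i},\quad\xi_3=\frac1n\sum_i(v_i-\bar w_i)g^\perp(x_i)K_{x_i}.$$

*Term $\xi_1$.* Given the inputs and the coins, the weights are fixed. The noises $y_i-g^*(x_i)$ are then independent, centered and bounded by $2B$. Moreover,
$$\frac1{n^2}\sum_iv_i^2\|\psi_{x_i}\|^2\le\frac{6\omega\Psi(v)}n\le\frac{CVL}n.$$
By F3, $\|A^{-1/2}\xi_1\|\le CBL\sqrt{V/n}$ with probability at least $1-\delta$.

*Term $\xi_2$.* Lemma 1(3) gives $\|A^{-1/2}\xi_2\|\le C(B+R)L\sqrt{V/n}$.

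*Term $\xi_3$.* Let $\|f\|_A\le1$. Factor $v_i-\bar w_i=(\sqrt{v_i}-\sqrt{\bar w_i})(\sqrt{v_i}+\sqrt{\bar w_i})$. Cauchy–Schwarz gives
$$\langle f,\xi_3\rangle^2\le\Delta^2\cdot\frac1n\sum_i(\sqrt{v_i}-\sqrt{\bar w_i})^2\cdot2\langle f,(\widehat\Sigma_v+\widehat\Sigma_{\bar w})f\rangle.$$
The last factor is at most $C$, because $\widehat\Sigma_{\bar w}\preceq\frac32\Sigma_\lambda\preceq CA$. Applying $\log s\le s-1$ to $s=\sqrt{t/a}$ shows that $(\sqrt a-\sqrt t)^2\le d(a,t)$. As $\ell_i\ge N$, Proposition 2 yields
$$\|A^{-1/2}\xi_3\|^2\le C\Delta^2\,\mathsf D(v)/N\le C\Delta^2\min\{\operatorname{err}(u)^2,\Lambda\}.$$
Substituting the three bounds in (16) proves (6). ∎

**Proof of Corollary 1.** (a) Put $z=\lambda^{\gamma(1-q)}\le1$ and take $C_1\ge1$. Since $2r+\gamma_q\ge1+q+\gamma(1-q)$, we have $\eta\le\lambda\sqrt z/C_1$. Also $N^{1-q}\le Q/z$ and $\sqrt z\log(1/z)\le1$. So (5) holds once $C_1\ge C_0(1+\log(eQ/\delta))$. Finally $V/n\le Q\lambda^{2r}$, and the last term of (6) vanishes.

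(b) Since $p!\le p^{p-1}$, condition (4) implies $\|w\|_{L^{(p-1)/q}(\rho_X^{te})}\le p\max\{W_0,\sigma^2\}$. Take $p=1+\lceil\log n\rceil$. Assumption 3 then holds with $q'\le1/\log n$ and $W'\lesssim\log n$. Apply (a), whose constants do not depend on $(q,W)$. Its exponent differs from $2r/(2r+\gamma)$ by at most $1/\log n$, which costs a factor of at most $e$. ∎

**Remark 1.** The proof uses the test inputs only to obtain (1). If $w$ is known, parts 1 and 2 of Lemma 1 show that $\widehat\Sigma_{\bar w}$ satisfies (7). Step 1 can then be run on $\phi_i=\sqrt{\bar w_i/n}\,K_{x_i}$, and Theorem 1 holds with $n'=0$.

**Remark 2.** If $|u_i-w(x_i)|\le t\,w(x_i)$ with $t\le1/2$, then $|\bar u_i/\bar w_i-1|\le t$. Since $s-\log(1+s)\le s^2$ for $|s|\le1/2$, we get $\mathsf D(\bar u)\le t^2\Psi(\bar w)$. By (11), $\operatorname{err}(u)^2\le Ct^2\Lambda$.

## Appendix C. Proof of the lower bounds

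### C.1 The family of problems

For a small $\lambda$, to be chosen in terms of $\varepsilon$, set
$$\nu=\Big\lfloor\frac{\lambda^{-\gamma}}4\Big\rfloor,\qquad W_\lambda=\frac W2\lambda^{-q(1-\gamma)},\qquad\pi=\frac\lambda{W_\lambda},\qquad J=\Big\lfloor\frac1{2\pi}\Big\rfloor\ge2\nu,\qquad\theta^2=\frac{c_1\lambda^{2r-1}}\nu,$$
where $c_1=\min\{1/4,R^2/(18B^2)\}$. Thus $\theta\le1/2$.

The input space consists of a point $o$ and all triples $(j,k,s)\in[J]\times\{1,2\}\times\{\pm1\}$. We call $j$ the *block*. Let $K_o=0$ and
$$K\big((j,k,s),(j',k',s')\big)=ss'\,\mathbf 1\{j=j',\,k=k'\}.$$
Within a block, under both marginals, the value $k$ has probability $k/3$ and $s$ is an independent uniform sign. The training marginal gives mass $\pi$ to every block. The test marginal gives mass $\lambda$ to each of at most $2\nu$ *test blocks*. Both put their remaining mass on $o$.

Labels take the values $\pm B$, with $g^*(o)=0$ and $g^*(j,k,s)=B\theta s\sigma_{jk}$. A block is either *inactive*, with $\sigma_j=(0,0)$, or *active*, with $\sigma_j\in\{\pm1\}^2$.

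If every active block is a test block, the problem belongs to $\mathcal P$:

- *Weights.* We have $w=W_\lambda$ on the test blocks, whose total test mass is at most $\lambda^{1-\gamma}$, and $w(o)\le2$. So $\|w\|_{L^{1/q}(\rho_X^{te})}\le W/2+2\le W$.
- *Capacity.* $\Sigma$ has at most $4\nu$ nonzero eigenvalues, all in $[\lambda/3,\lambda]$. So $\mathcal N(t)\le4\nu\min\{1,\lambda/t\}\le t^{-\gamma}$.
- *Source.* The function $g^*$ lies in the range of $\Sigma$, so $g^*=f_{\mathcal H}$. Moreover $\|\Sigma^{1/2-r}g^*\|^2\le(3/\lambda)^{2r}\,2\nu\lambda B^2\theta^2\le R^2$.

We draw $\sigma$ at random. Each of the first $J_0$ blocks is active independently with probability $\nu/J_0\le1/2$, and then has uniform signs. The other blocks are inactive.

For part (a), take $J_0=2\nu$ and let the test blocks be the first $J_0$ blocks. The law of the test inputs then does not depend on $\sigma$. For part (b), take $J_0=J$ and let the test blocks be the active ones, whenever there are at most $2\nu$ of them. In both cases the law of the observations is defined for every $\sigma$.

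### C.2 What the evaluations reveal

A training point becomes *exposed* when a query first pairs it with another sample point in the same block. Let $n_j$ be the number of exposed training points in block $j$.

**Lemma 2.** *For every $\sigma$, $\ \sum_{j\le J_0}\mathbb En_j\le\min\{nJ_0\pi,\ 4T/J\}$.*

*Proof.* The first bound counts all training points in these blocks.

For the second, fix $i$. Condition on the method's randomness, on all other sample points and labels, on $y_i$, and on $x_i\ne o$. The sign $s$ makes the label uniform in every block, so the block of $x_i$ is still uniform on $[J]$.

Run the method, answering zero to every query that pairs $x_i$ with another point. Let $j_1,\dots,j_a$ be the distinct blocks of its partners, in order of first appearance. The real run makes the same queries up to and including the one that exposes $x_i$. So $x_i$ is exposed with probability $a/J$.

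The query at which $j_l$ first appears is made in the real run with probability $1-(l-1)/J$. The expected number of queries involving $x_i$ is therefore at least $\sum_{l\le a}(1-(l-1)/J)\ge a/2$. Thus the exposure probability is at most $2/J$ times this expected number. Remove the conditioning and sum over $i$, noting that a query involves at most two points. ∎

**Lemma 3.** *Suppose that $\nu$ exceeds a universal constant and that $\theta^2\sum_{j\le J_0}\mathbb En_j\le J_0/100$, where the expectation includes $\sigma$. Then, on some problem in $\mathcal P$, the excess risk is at least $c_2\lambda^{2r}$ with probability at least $1/4$. Here $c_2=10^{-6}c_1B^2$.*

*Proof.* Let $\mathcal F$ record the method's randomness, the test inputs, all labels, the block of every training point (or the fact that it equals $o$), and the pairs $(k_i,s_i)$ of the exposed points in order of exposure. It determines all answers and the output coefficients $\alpha_i$.

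The next point to be exposed is always determined by what has already been recorded. Hence, given $(\sigma,\mathcal F)$, the unexposed pairs are independent and keep their original laws given block and label. For an unexposed point in block $j$, this law has $\Pr(k_i=k)=k/3$ and $\mathbb E[s_i\mid k_i=k]=\theta\sigma_{jk}y_i/B$.

*Bias of the output.* For the output $\widehat f$, it follows that
$$\mathbb E\big[(\widehat f-g^*)(j,k,1)\mid\sigma,\mathcal F\big]=a_{jk}-(1-kb_j)B\theta\sigma_{jk}.\tag{17}$$
Here $a_{jk}$ is the contribution of exposed points and test inputs, and $b_j=(3B^2)^{-1}\sum\alpha_iy_i$, with the sum over unexposed training points of block $j$. Both are functions of $\mathcal F$.

Call an active block *biased* if (17) has absolute value at least $B\theta/3$ for some $k$. Since $2(1-b_j)-(1-2b_j)=1$, some $k$ has $|1-kb_j|\ge1/3$. So, for every value of $\mathcal F$, at least two of the four sign patterns would make block $j$ biased.

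*Information about the signs.* Let $\mathbb P_{j,\tau}$ be the law of $(\sigma_{-j},\mathcal F)$ given $\sigma_j=\tau$. The only steps whose conditional law depends on $\sigma_j$ are the exposures in block $j$. For $\tau\in\{\pm1\}^2$, the chain rule gives
$$\mathrm{KL}(\mathbb P_{j,0}\,\|\,\mathbb P_{j,\tau})=-\tfrac12\log(1-\theta^2)\,\mathbb E[n_j\mid\sigma_j=0]\le2\theta^2\,\mathbb En_j.$$
By Pinsker's inequality, block $j$ is biased with probability at least $1/2-\theta\sqrt{\mathbb En_j}$, given that it is active.

Let $Z$ and $S$ be the numbers of biased and active blocks. Cauchy–Schwarz and the hypothesis give $\mathbb EZ\ge0.4\nu$. The variable $S$ has mean $\nu$ and variance at most $\nu$, and
$$Z\le\nu/20+\nu\mathbf 1\{Z\ge\nu/20\}+(S-\nu)_+.$$
Therefore $\Pr(Z\ge\nu/20)\ge0.35-\nu^{-1/2}$.

*From bias to error.* Given $(\sigma,\mathcal F)$, the variable $X=(\widehat f-g^*)(j,k,1)$ is an affine function of the independent variables $s_i\mathbf 1\{k_i=k\}$ of unexposed points. Each has variance at least $1/4$ and lies within $4/3$ of its mean. Its fourth central moment is thus at most $8$ times its squared variance. It follows that $\mathbb E(X-\mathbb EX)^4\le8(\operatorname{Var}X)^2$ and $\mathbb EX^4\le64(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
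$$\Pr\big(|X|\ge|\mathbb EX|/2\big)\ge9/1024>1/120.$$

So each biased block contributes at least $(\lambda/3)(B\theta/6)^2$ to the excess risk with conditional probability at least $1/120$. These events are conditionally independent across blocks. When $Z\ge\nu/20$, Chebyshev's inequality shows that at least $\nu/4800$ of them occur, except with probability $C/\nu$. Also $\Pr(S>2\nu)\le1/\nu$.

For large $\nu$, with probability at least $1/4$ we therefore have both $S\le2\nu$ and
$$\mathcal E(\widehat f)\ge\frac{\nu\lambda B^2\theta^2}{4800\cdot108}\ge c_2\lambda^{2r}.$$
Some fixed $\sigma$ with $S\le2\nu$ attains this probability. ∎

**Proof of Theorem 2.** Choose $\lambda$ so that $c_2\lambda^{2r}=2\varepsilon$. For small $\varepsilon_0$, the integer $\nu$ is large enough for Lemma 3. Moreover,
$$\nu\asymp m_\varepsilon,\qquad\frac1{\pi\theta^2}\asymp\frac J{\theta^2}\asymp W_\lambda\,\nu\,\lambda^{-2r}\asymp n_\varepsilon.$$
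By Lemmas 2 and 3, a successful method must have
$$n>\frac1{100\pi\theta^2},\qquad T>\frac{JJ_0}{400\theta^2}.$$
Taking $J_0=2\nu$ gives the bounds on $n$ and $T$ in (a). Taking $J_0=J\asymp W\lambda^{-1-q(1-\gamma)}$ gives (b).

For the bound on $m$, make all $2\nu$ test blocks active. A predictor with at most $\nu$ centers vanishes on at least $\nu$ of them. Its excess risk is then at least $\nu\lambda B^2\theta^2>\varepsilon$. ∎

## Appendix D. Known results

**F1 (Chernoff bound).** Let $X_1,\dots,X_s\in[0,b]$ be adapted, and let $\mu=\sum_k\mathbb E[X_k\mid\text{past}]$. With probability at least $1-\delta$, $\sum_kX_k\le2\mu+b\log(1/\delta)$. This is Markov's inequality for the exponential supermartingale, using $e^t\le1+2t$ on $[0,1]$.

**F2 (operator Bernstein inequality; Tropp, 2015, Theorem 7.7.1; Minsker, 2017).** Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose that $\|Z_i\|\le b$, $\sum_i\mathbb EZ_i^2\preceq bI$ and $\operatorname{Tr}\sum_i\mathbb EZ_i^2\le bD$. Then
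$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge\tfrac14\Big)\le C(1+D)\,e^{-1/(35b)}.$$
This form follows from the intrinsic dimension bound by appending a diagonal entry $b$ to the variance bound.

**F3 (Pinelis, 1994).** Let $\zeta_i$ be independent centered vectors in a Hilbert space with $\|\zeta_i\|\le b_i$, and let $L=\log(e/\delta)$. Each of the following holds with probability at least $1-\delta$:
$$\Big\|\sum_i\zeta_i\Big\|\le C\Big(L\sum_ib_i^2\Big)^{1/2},\qquad\Big\|\sum_i\zeta_i\Big\|\le C\Big(L\sum_i\mathbb E\|\zeta_i\|^2\Big)^{1/2}+CL\max_ib_i.$$

**F4 (consequence of Lieb's theorem; Tropp, 2015, Corollary 3.4.2).** For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}e^{H+\log\mathbb Ee^X}.$$

**F5 (Cohen, Nelson and Woodruff, 2016, Section 4).** Let $G=\sum_{i=1}^s\psi_i\otimes\psi_i$ satisfy $\|G\|\le1$ and $\operatorname{Tr}G\le k$, with $k\ge1$. A deterministic polynomial-time algorithm finds $t_i\ge0$, at most $Ck$ of them nonzero, such that $\|\sum_it_i\,\psi_i\otimes\psi_i-G\|\le1/4$.
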